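# A short proof and a correction of the Jbilou–Sadok theorem on the quadratic convergence of RRE and MPE

Claude

*Autonomous unpublished manuscript*

*Abstract*

Jbilou and Sadok gave a sufficient condition for the quadratic convergence of restarted reduced rank extrapolation (RRE) and minimal polynomial extrapolation (MPE) to a fixed point $x^*$ of a map $G$. They assume that $G'$ is Lipschitz, that $G'(x^*)-I$ is regular, and that the normalized differences of the iterates are uniformly independent. We give one short and elementary proof for both methods. For RRE it needs no further assumption. For MPE it needs a lower bound on the last difference, which is automatic when $G'(x^*)$ is regular. An example in dimension three shows that without such a restriction the published statement for MPE is false.

*Keywords:* Vector extrapolation, RRE, MPE, fixed points, quadratic convergence.

## 1. Introduction and notations

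The MPE of Cabay and Jackson [1] and the RRE of Eddy [2], Kaniel and Stein [5] and Mešina [6] give derivative-free methods for solving $x=G(x)$. One computes a few iterates of $G$, extrapolates, and restarts from the result. The main theorem of Jbilou and Sadok [4, Theorem 6] asserts that this process converges quadratically near a solution $x^*$. Its assumptions are that $G'$ is Lipschitz, that $G'(x^*)-I$ is regular, and that a certain Gram determinant stays away from zero. The order of extrapolation is the degree of the minimal polynomial of $G'(x^*)$ for the current error.

We prove this theorem by comparing the extrapolated vector with the combination of the same iterates that the minimal polynomial prescribes. The only tools are the mean value formula and Hadamard's inequality. The RRE statement is obtained under the assumptions of [4]. The MPE statement is obtained when $G'(x^*)$ is regular, and more generally under a lower bound on one difference. It cannot be proved for every singular $G'(x^*)$, because we give a counterexample.

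Section 2 recalls the two methods. Section 3 contains the theorem, its proof and the counterexample.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\mathbb C^p$, and $\|\cdot\|$ also for the induced matrix norm. The conjugate transpose of $Y$ is $Y^*$, and "regular" means invertible.

## 2. The polynomial methods

Let $s_0,\dots,s_{d+1}\in\mathbb C^p$ with $1\le d\le p$. Put $\Delta s_i=s_{i+1}-s_i$ and $\Delta^2s_i=\Delta s_{i+1}-\Delta s_i$, and form the $p\times d$ matrices

$$\Delta S=(\Delta s_0,\dots,\Delta s_{d-1}),\qquad \Delta^2S=(\Delta^2s_0,\dots,\Delta^2s_{d-1}).$$

The extrapolated vector is

$$t=s_0-\Delta S\,(Y^*\Delta^2S)^{-1}Y^*\Delta s_0, \tag{2.1}$$

with $Y=\Delta^2S$ for RRE and $Y=\Delta S$ for MPE. As in [4], $Y^*\Delta^2S$ is supposed regular whenever (2.1) is used.

If $\delta_0+\dots+\delta_d=0$, summation by parts gives

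$$\sum_{i=0}^d\delta_is_i=\Delta S\,\xi,\qquad \sum_{i=0}^d\delta_i\Delta s_i=\Delta^2S\,\xi,\qquad\text{where }\xi_i=\delta_{i+1}+\dots+\delta_d. \tag{2.2}$$

Every $\xi=(\xi_0,\dots,\xi_{d-1})\in\mathbb C^d$ arises in this way. Hence (2.1) is equivalent to the usual description

$$t=\sum_{i=0}^d\gamma_is_i,\qquad r=\sum_{i=0}^d\gamma_i\Delta s_i,\qquad \sum_{i=0}^d\gamma_i=1,\qquad Y^*r=0. \tag{2.3}$$

The last condition has the following meaning.

- For RRE, $\|r\|$ is minimal among all choices of the $\gamma_i$ with sum $1$.
- For MPE, $r$ is orthogonal to $V=\operatorname{span}\{\Delta s_0,\dots,\Delta s_{d-1}\}$.

## 3. Quadratic convergence theorem

Let $D\subset\mathbb C^p$ be open and convex, let $G:D\to\mathbb C^p$ be differentiable, and let $x^*\in D$ be a fixed point of $G$. Put $J=G'(x^*)$. Starting from $x^0$, and as long as $x^k\ne x^*$, the iteration of [4] is as follows:

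- let $d_k$ be the degree of the minimal polynomial of $J$ for the vector $x^k-x^*$;
- put $s_0=x^k$ and $s_{i+1}=G(s_i)$ for $0\le i\le d_k$;
- let $x^{k+1}$ be the vector (2.1) with $d=d_k$.

Skelboe [10] argued that the convergence is quadratic. Smith, Ford and Sidi [11] observed that his constant was not shown to be bounded along the iteration. To bound it, Jbilou and Sadok [4] introduced

$$\alpha_k(x^k)=\sqrt{\det(H^*H)},\qquad H=\left(\frac{\Delta s_0}{\|\Delta s_0\|},\dots,\frac{\Delta s_{d_k-1}}{\|\Delta s_{d_k-1}\|}\right),$$

and required $\alpha_k(x^k)>\alpha>0$. Their proof estimates pseudo-inverses and perturbed inverses, and it treats RRE and MPE by separate calculations.

The later analyses known to us use other hypotheses. Sidi [9] treats RRE for a contraction, assuming a bound on the pseudo-inverse of a Krylov matrix and using the perturbation theory of pseudo-inverses. For the closely related restarted Anderson methods, Wei, Bao, Liu and Yang [13] assume that $I-J$ is positive definite. Feng, Laiu and Strohmer [3] assume that $G$ is nonexpansive and that $\Delta S$ has a bounded condition number.

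Several ingredients of our proof are known. The cancellation by the minimal polynomial appears in [4,10,11]. The secant estimate (3.5) is classical; see [3,4,7]. Testing a least-squares problem with a convenient competitor is a standard device, used for Anderson acceleration in [12]. The expression of the MPE residual through $\gamma_d$ can be found in [8]. What shortens the proof is to estimate the difference of two combinations of the $s_i$ by the difference of their residuals, so that the matrix inverse in (2.1) never has to be examined.

We make the assumptions of [4]:

$$A=J-I\ \text{ is regular, and } M=\|A^{-1}\|; \tag{3.1a}$$

$$\|G'(y)-G'(z)\|\le L\|y-z\|\quad\text{for all } y,z\in D. \tag{3.1b}$$

The determinant enters only through the following lemma.

**Lemma 1.** *Let $H$ be a $p\times d$ matrix whose columns have norm $1$. For every $\eta\in\mathbb C^d$ and every index $i$,*

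$$|\eta_i|\sqrt{\det(H^*H)}\le\|H\eta\|.$$

**Proof.** Replacing the $i$th column of $H$ by $H\eta$ multiplies the Gram determinant by $|\eta_i|^2$. By Hadamard's inequality, the new Gram determinant is at most the product of the squared column norms, which is $\|H\eta\|^2$. □

**Theorem 2.** *Assume* (3.1) *and let $\alpha>0$. There are positive constants $\rho$, $C$, $\kappa$, depending only on $G$, $x^*$ and $\alpha$, with the following property. If $0<\|x^k-x^*\|<\rho$ and $\alpha_k(x^k)>\alpha$, then*

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2 \tag{3.2}$$

(a) *for* RRE*;*

(b) *for* MPE*, provided that $\|\Delta s_{d_k-1}\|\ge\kappa\|x^k-x^*\|^2$. This proviso holds automatically if $J$ is regular.*

**Proof.** Translate so that $x^*=0$. Write $x=x^k$, $d=d_k$, $t=x^{k+1}$ and $\varepsilon=\|x\|$, and let $\gamma_i$ and $r$ be as in (2.3). The constants in $\mathrm O(\cdot)$, and the smallness required of $\varepsilon$, depend only on $G$, $x^*$ and $\alpha$.

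By (3.1b) and the mean value formula,

$$\|G(y)-G(z)-J(y-z)\|\le L\max(\|y\|,\|z\|)\,\|y-z\|. \tag{3.3}$$

Taking $z=0$, we see by induction that for small $\varepsilon$ the $s_i$ lie in $D$ and

$$s_i=J^ix+\mathrm O(\varepsilon^2),\qquad 0\le i\le d+1. \tag{3.4}$$

Taking $y=s_{i+1}$ and $z=s_i$ then gives

$$\Delta^2s_i=A\,\Delta s_i+\mathrm O(\varepsilon\|\Delta s_i\|),\qquad 0\le i<d. \tag{3.5}$$

Let $q(\lambda)=\sum_{i=0}^dq_i\lambda^i$ be the minimal polynomial of $J$ for $x$, scaled so that $q(1)=1$. This is possible because $q$ divides the characteristic polynomial of $J$, which does not vanish at $1$. There are only finitely many such divisors, so the $q_i$ and $1/q_d$ are $\mathrm O(1)$. Since $q(J)x=0$, (3.4) yields

$$\tilde t=\sum_{i=0}^dq_is_i=\mathrm O(\varepsilon^2),\qquad \tilde r=\sum_{i=0}^dq_i\Delta s_i=\mathrm O(\varepsilon^2). \tag{3.6}$$

It therefore suffices to show that $v=t-\tilde t$ is $\mathrm O(\|\tilde r\|)$.

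Apply (2.2) with $\delta_i=\gamma_i-q_i$. We get $v=\Delta S\,\xi$ and $r-\tilde r=\Delta^2S\,\xi$, with $\xi_{d-1}=\gamma_d-q_d$. Lemma 1 with $\eta_i=\xi_i\|\Delta s_i\|$ gives

$$\alpha\,|\xi_i|\,\|\Delta s_i\|\le\|v\|,\qquad 0\le i<d. \tag{3.7}$$

Multiplying (3.5) by $\xi_i$ and summing, we obtain

$$r-\tilde r=Av+\mathrm O(\varepsilon\|v\|). \tag{3.8}$$

Since $\|v\|\le M\|Av\|$, it follows for small $\varepsilon$ that

$$\|v\|\le 2M\,(\|r\|+\|\tilde r\|). \tag{3.9}$$

(a) For RRE, minimality gives $\|r\|\le\|\tilde r\|$. Hence $\|v\|\le4M\|\tilde r\|$.

(b) For MPE, $r$ is orthogonal to $V$, while $r-(\gamma_d/q_d)\tilde r$ belongs to $V$. Thus $r$ is the orthogonal projection of $(\gamma_d/q_d)\tilde r$ on $V^\perp$. Using $\gamma_d=q_d+\xi_{d-1}$, then (3.6) and (3.7), we get

$$\|r\|\le\left(1+\frac{|\xi_{d-1}|}{|q_d|}\right)\|\tilde r\|\le\|\tilde r\|+\frac{C_1\varepsilon^2}{\|\Delta s_{d-1}\|}\,\|v\|$$

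for a constant $C_1$. Put $\kappa=4MC_1$. If $\|\Delta s_{d-1}\|\ge\kappa\varepsilon^2$, then (3.9) becomes $\|v\|\le4M\|\tilde r\|+\frac12\|v\|$. Hence $\|v\|\le8M\|\tilde r\|$.

Finally, $\Delta s_{d-1}=J^{d-1}Ax+\mathrm O(\varepsilon^2)$ by (3.4). If $J$ is regular, the norm of this vector is at least a fixed positive multiple of $\varepsilon$, so it exceeds $\kappa\varepsilon^2$ for small $\varepsilon$. □

**Corollary 3.** *Assume* (3.1)*, and use either* RRE*, or* MPE *with $J$ regular. Suppose that $\alpha_k(x^k)>\alpha>0$ for all $k\ge K$. Let $U$ be the open ball with centre $x^*$ and radius $\min(\rho,1/(2C))$.*

(i) *If $x^K\in U$, then $x^k\to x^*$ and* (3.2) *holds for all $k\ge K$.*

(ii) *For any $x^0$, we have $\|x^{k+1}-x^*\|=\mathrm O(\|x^k-x^*\|^2)$ whenever $\{x^k\}$ is bounded, and in particular whenever $D$ is bounded.*

**Proof.** In $U$, (3.2) at least halves the error, and (i) follows by induction. For (ii), let $B$ bound the errors and let $k\ge K$. Either $\|x^k-x^*\|<\rho$ and (3.2) applies, or $\|x^{k+1}-x^*\|\le(B/\rho^2)\|x^k-x^*\|^2$. □

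In [4] the condition of closeness is written for $x^0$. The hypothesis says nothing about the first $K$ iterations, so in (i) we take $x^K$ as the starting point. Part (ii) gives the relation of [4] for bounded sequences without this convention.

The statement in [4] allows a singular $J$ for MPE as well. The next example shows that it is then false, even for sequences that converge to $x^*$.

**Example 4.** We construct a holomorphic map $G$ near $x^*=0$ in $\mathbb C^3$ that satisfies (3.1). It has MPE sequences, starting arbitrarily close to $0$, for which

$$\alpha_k(x^k)>\tfrac12\ \text{ for all }k,\qquad x^k\to0,\qquad \frac{\|x^{2j+1}\|}{\|x^{2j}\|}\to2\sqrt2. \tag{3.10}$$

Put $m(x)=x_2-x_1^2$, $n(x)=x_1^2(x_1-x_3^2)$ and

$$G_0(x)=\bigl(x_3^2,\ \ x_3^4+n(x),\ \ 3m(x)-x_3+2n(x)\bigr).$$

The Jacobian at $0$ is given by $Jx=(0,0,3x_2-x_3)$. Since $J^2=-J$, the matrix $J-I$ is regular, and the minimal polynomial of $J$ for a nonzero vector has degree $2$ unless that vector is an eigenvector. The curves

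$$a(\varepsilon)=(\varepsilon,\varepsilon^2,0),\qquad w(\tau)=(\tau^2,\tau^4,\tau)$$

satisfy

$$G_0(w(\tau))=w(-\tau),\qquad \tfrac12\bigl(w(\tau)+w(-\tau)\bigr)=a(\tau^2).$$

When $d=2$ and $\Delta s_0,\Delta s_1$ are independent, (2.3) says that MPE returns

$$\frac{c_0s_0+c_1s_1+s_2}{c_0+c_1+1},\qquad\text{where } c_0\Delta s_0+c_1\Delta s_1+\Delta s_2\perp\Delta s_0,\Delta s_1. \tag{3.11}$$

The matrix $Y^*\Delta^2S$ is regular exactly when the denominator is nonzero.

*The step from $a(\varepsilon)$.* Let $\varepsilon>0$ be small and $s_0=a(\varepsilon)$. This is not an eigenvector, so $d=2$. Iterating $G_0$ gives

$$s_1=(0,\varepsilon^3,2\varepsilon^3),\qquad s_2=(4\varepsilon^6,16\varepsilon^{12},\varepsilon^3),\qquad s_3=(0,0,-\varepsilon^3)+\mathrm O(\varepsilon^6).$$

Therefore

$$\Delta s_0=(-\varepsilon,\ \varepsilon^3-\varepsilon^2,\ 2\varepsilon^3),\quad \Delta s_1=-\varepsilon^3(0,1,1)+\mathrm O(\varepsilon^6),\quad \Delta s_2=-\varepsilon^3(0,0,2)+\mathrm O(\varepsilon^6).$$

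The orthogonality conditions in (3.11) read

$$\begin{aligned}
(\varepsilon^2+\mathrm O(\varepsilon^4))\,c_0+(\varepsilon^5+\mathrm O(\varepsilon^6))\,c_1&=\mathrm O(\varepsilon^6),\\
(\varepsilon^5+\mathrm O(\varepsilon^6))\,c_0+(2\varepsilon^6+\mathrm O(\varepsilon^9))\,c_1&=-2\varepsilon^6+\mathrm O(\varepsilon^9).
\end{aligned}$$

Their solution is $c_0=\varepsilon^3+\mathrm O(\varepsilon^4)$, $c_1=-1-\frac12\varepsilon^2+\mathrm O(\varepsilon^3)$. In (3.11) the denominator is thus $-\frac12\varepsilon^2+\mathrm O(\varepsilon^3)$, and the numerator is

$$c_0s_0+(c_1+1)s_1+\Delta s_1=-\varepsilon^3(0,1,1)+\mathrm O(\varepsilon^4).$$

So MPE returns

$$b(\varepsilon)=2\varepsilon\,(0,1,1)+\mathrm O(\varepsilon^2).$$

This is a rational function of $\varepsilon$, and so it extends holomorphically to a neighbourhood of $0$.

*Definition of $G$.* We modify $G_0$ along the curve $b$ without affecting the preceding step. Let $\ell(x)=x_3-2x_2$. The product $m\ell$ vanishes at the points $s_0,s_1,s_2$ above and at every $w(\tau)$. On the other hand,

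$$(m\ell)(b(\varepsilon))=-4\varepsilon^2+\mathrm O(\varepsilon^3),\qquad w(4\varepsilon)-G_0(b(\varepsilon))=\mathrm O(\varepsilon^2).$$

The second coordinate $b_2(\varepsilon)=2\varepsilon+\mathrm O(\varepsilon^2)$ is locally invertible. Hence there is a holomorphic function $h$ near $0\in\mathbb C$, with values in $\mathbb C^3$, such that

$$h(b_2(\varepsilon))=\frac{w(4\varepsilon)-G_0(b(\varepsilon))}{(m\ell)(b(\varepsilon))}.$$

On a sufficiently small ball $D$ about $0$, define

$$G(x)=G_0(x)+m(x)\,\ell(x)\,h(x_2).$$

Then $G(0)=0$, $G'(0)=J$, and (3.1) holds. The MPE step for $G$ still sends $a(\varepsilon)$ to $b(\varepsilon)$. Moreover $G(w(\tau))=w(-\tau)$ and $G(b(\varepsilon))=w(4\varepsilon)$.

*The step from $b(\varepsilon)$.* Again $d=2$, and the iterates are $b(\varepsilon)$, $w(4\varepsilon)$, $w(-4\varepsilon)$, $w(4\varepsilon)$. Thus

$$\Delta s_0=\varepsilon\,(0,-2,2)+\mathrm O(\varepsilon^2),\qquad \Delta s_1=(0,0,-8\varepsilon)=-\Delta s_2.$$

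So $c_0=0$ and $c_1=1$, and MPE returns $\frac12(s_1+s_2)=a(16\varepsilon^2)$.

Now start from $x^0=a(\varepsilon_0)$ with any sufficiently small $\varepsilon_0>0$. Then

$$x^{2j}=a(\varepsilon_j),\qquad x^{2j+1}=b(\varepsilon_j),\qquad \varepsilon_{j+1}=16\varepsilon_j^2.$$

The quantity $\alpha_k(x^k)$ is the sine of the angle between $\Delta s_0$ and $\Delta s_1$. As $\varepsilon\to0$, it tends to $1$ at $a(\varepsilon)$ and to $1/\sqrt2$ at $b(\varepsilon)$. This proves (3.10). In particular, $\|x^{k+1}\|/\|x^k\|^2$ is unbounded.

**Remarks.** (1) The step of [4] that fails in Example 4 is inequality (3.33) there. It bounds the norm of the pseudo-inverse of $\Delta S$ by a constant times $1/\|x^k-x^*\|$. At $a(\varepsilon)$ that norm is at least $1/\|\Delta s_1\|$, which is of order $\varepsilon^{-3}$. The inequality requires every column of $\Delta S$ to be comparable in size with the error, which can fail when $J$ is singular.

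(2) A singular $J$ does no harm to MPE in two further cases. If $d_k=p$, then $V=\mathbb C^p$, so $r=0$ and (3.9) suffices. If $\|J\|<1$, take the inner product of (3.8) with $v\in V$. Since $(v,r)=0$, this gives
$$(1-\|J\|)\|v\|^2\le|(v,Av)|\le\|v\|\,\|\tilde r\|+\mathrm O(\varepsilon\|v\|^2),$$
and again $v=\mathrm O(\varepsilon^2)$. In both cases the proviso in Theorem 2(b) can be dropped.

(3) The proof also covers the extension to a general $Y$ given in [4, Remark (1)]. Put $\Pi=\Delta^2S\,(Y^*\Delta^2S)^{-1}Y^*$. The relations $Y^*r=0$ and $r-\tilde r=\Delta^2S\,\xi$ give $r=\tilde r-\Pi\tilde r$. If $\|\Pi\|\le\beta$, then (3.9) yields (3.2), with $C$ depending also on $\beta$.
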